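# Erasures, Noise and Lies Are Equivalent in Query Complexity, up to a Polynomial Change of Fault Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the number of queries needed for exact learning from three faulty teachers whose answers persist. The first withholds answers at random, the second flips answers at random, and the third tells a bounded number of lies. Feldman and Shah (2009) separated the first two for polynomial-time learners, assuming that noisy parities are hard to learn.

We show that, for learners that tolerate every fault rate, the three teachers are polynomially equivalent in query complexity. This holds for every class with descriptions of polynomial length. The learner may use membership queries alone, or also equivalence queries from any hypothesis class with counterexamples chosen on-line. When there are no equivalence queries, or hypotheses may have polynomially many exceptions, we characterize the learnable classes by a combinatorial condition. For classes closed under fixing variables, the three teachers are polynomially equivalent to a perfect one if hypotheses may be combined in small decision trees.

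Our conversion from erasures to noise uses no extra queries, and its change of rate is optimal up to polylogarithmic factors for noise rates bounded away from zero. It is not time-efficient in general. For efficiently evaluable classes it is efficient if NP ⊆ BPP. With membership queries alone, a variant is efficient on samplable targets unless infinitely-often one-way functions exist.

*Key words:* Exact learning, membership query, persistent noise, query complexity, certificates.

## 1 Introduction

When a teacher's mistakes persist, a learner cannot correct them by repeating a question. It must rely on redundancy in the concept being learned. In this paper we ask what redundancy is needed, and whether the answer depends on the kind of mistake.

Three models have been studied within Angluin's framework of exact learning [1]. The *incomplete* membership oracle of Angluin and Slonim [3] withholds each label with probability $p$. Bshouty and Eiron [8] learned monotone DNF from this oracle at a cost polynomial in $1/(1-p)$, and asked whether it is always as good as a perfect oracle. Simon [18] showed that it is not when equivalence queries are proper. The *noisy* oracle of Goldman, Kearns, and Schapire [11] flips each label with probability $\eta$. The *malicious* oracle of Angluin, Kriķis, Sloan, and Turán [2] lies at up to $L$ points of its choice. Bisht, Bshouty, and Khoury [5] showed how to tolerate such lies, given equivalence queries, for learnable classes closed under fixing variables.

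Feldman and Shah [10] compared the first two models. Assuming the hardness of learning noisy parities, they constructed a class that is efficiently learnable from incomplete membership queries (MQs) at every rate, but not from noisy ones. They asked whether a more general assumption would suffice. This leaves open whether any assumption is needed when hypotheses are restricted or absent. A noisy teacher might simply fail to supply enough information.

For a perfect teacher, questions about information are well understood. Query complexity is characterized by the extended teaching dimension of Moshkov [17] and Hegedűs [12], and by the certificates of Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [13] (see also the survey [7]). We know of no corresponding characterization for persistent random faults.

Our main result gives one, and it is the same for all three models. It also covers a teacher that passes each label through an arbitrary channel $W$. Define the *strength* of $W$ to be the squared Hellinger distance
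$$\kappa(W)=1-\sum_y\sqrt{W(y|0)\,W(y|1)}.$$
Call a set $S$ of points an *$L$-robust certificate* for a Boolean function $f$ if at most one concept differs from $f$ at $L$ or fewer points of $S$. Throughout, counterexamples are chosen on-line, and a polynomial bound imposes no requirement once it reaches the size of the domain (see Section 2).

**Theorem 1.1** *Let $\mathcal C=\{\mathcal C_n\}$ be a concept class over $\{0,1\}^n$ with $\log|\mathcal C_n|\le \mathrm{poly}(n)$. Let equivalence queries be restricted to arbitrary, possibly empty, sets $\mathcal H_n$. If $\mathcal C$ is exactly learnable with $\mathrm{poly}(n,k)$ queries, for all $k\ge2$, from one of the following oracles, then it is so learnable from each of them:*

- *(a) the incomplete oracle that answers with probability $1/k$;*
- *(b) the noisy oracle with noise rate $(1-1/k)/2$;*
- *(c) the oracle whose noise rate at each point is chosen by an adversary and is at most $(1-1/k)/2$;*
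- *(d) the malicious oracle with $k$ lies;*
- *(e) the oracle of a channel $W_k$, for any family with $k^{-\beta}\le\kappa(W_k)\le k^{-\alpha}$, where $0<\alpha\le\beta$ are constants.*

*The same equivalence holds if hypotheses may differ from members of $\mathcal H_n$ at $\mathrm{poly}(n,k)$ points. In that model, which for empty $\mathcal H_n$ is learning from membership queries alone, $\mathcal C$ is so learnable if and only if:*

- *(f) every Boolean function either differs from a member of $\mathcal H_n$ at no more than $\mathrm{poly}(n,k)$ points or has a $k$-robust certificate of size $\mathrm{poly}(n,k)$.*

With unrestricted hypotheses, the halving algorithm needs no membership queries. The theorem is therefore of interest for restricted hypotheses, as in [18], and for membership queries alone, as in [11] and in the positive result of [10].

Note that a learner for (d) may ask $k^{100}$ queries and tolerate only $k$ wrong answers, while in (b) nearly half of the answers are wrong. The equivalence rests on simulations that cost no additional queries.

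**Theorem 1.2** *Let $\mathcal C$ be a finite class, let $0<\delta<1$, and let $V,W$ be channels with $\kappa(W)>0$ and*
$$\kappa(V)\le\frac{\delta^2\,\kappa(W)}{6\ln(|\mathcal C|/\delta)}.$$
*Every learner for $\mathcal C$ that uses the oracle of $V$ can be converted into one that uses the oracle of $W$. The conversion preserves the bound on the number of queries of each type and the hypothesis class, though not the running time. The failure probability grows by at most $2\delta$.*

Write $d=\lceil\log_2|\mathcal C|\rceil$. By Theorem 1.2, noise of rate $\eta$ is no worse than receiving a $\Theta((1-2\eta)^2/d)$ fraction of the answers. For $\eta$ bounded away from zero, this fraction is optimal up to a factor $O(\log^6d)$, even if a polynomial increase in queries is allowed (Theorem 5.1). Some change of rate is also necessary for general channels. One fixed channel can replace another for all classes only if it can simulate the other answer by answer (Theorem 5.2).

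The characterization gives a positive answer to a query-complexity version of Bshouty and Eiron's question.

**Theorem 1.3** *Let $\mathcal C$ be a class over $\{0,1\}^n$ that is closed under fixing variables. Suppose it is exactly learnable with $q$ perfect membership queries and equivalence queries from $\mathcal H\supseteq\mathcal C$. Then it is exactly learnable with $O(d^3q/\kappa)$ queries from the oracle of any channel of strength $\kappa>0$. The hypotheses are decision trees with $O(nd^2q/\kappa)$ leaves, each labeled by a constant or a member of $\mathcal H$.*

If $\mathcal H$ consists of polynomial-size DNF formulas, CNF formulas, or decision trees, the new hypotheses are of the same type and only polynomially larger.

Finally, we bound how far the assumption of [10] can be weakened (Theorem 6.1). For efficiently evaluable classes, a separation like theirs implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$, however the hypotheses are restricted. For membership queries alone, a separation on efficiently samplable targets implies infinitely-often one-way functions.

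The main idea is to withhold the faulty answers from the learner. We use them only to train an on-line predictor, and we answer each query with a prediction made before the teacher is consulted. The number of wrong predictions does not depend on the number of queries, so the learner faces a teacher who tells few lies. A few lies, in turn, are almost undetectable once they have been sent through a weak channel.

The prediction bound is not ours. Ben-David, Pál, and Shalev-Shwartz [4] proved such a bound for bounded label noise, and Wu, Grama, and Szpankowski [20] related general noise to Hellinger distance. We include a short proof of the form we need. Our contribution is its use in reductions between teachers, together with the characterization and the limits described above.

### 1.1 Organization

Section 2 fixes the models. Section 3 proves the equivalence of the oracles. Section 4 proves the characterization and Theorem 1.3. Section 5 shows that the change of rate is necessary, and Section 6 treats running time.

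## 2 Preliminaries

### 2.1 Learning Models

Let $X$ be a finite domain and let $\mathcal C\subseteq\{0,1\}^X$ contain at least two concepts. We write $d=\lceil\log_2|\mathcal C|\rceil$ and $\Delta(f,g)=\{x:f(x)\ne g(x)\}$. For $\mathcal H\subseteq\{0,1\}^X$, let $\mathcal H[e]$ be the set of functions $f$ with $|\Delta(f,h)|\le e$ for some $h\in\mathcal H$.

An equivalence query $h\in\mathcal H$ for a target $c\in\mathcal C$ is answered by YES if $h=c$, and by a point of $\Delta(h,c)$ otherwise. A randomized learner *exactly learns* $\mathcal C$ if, for every target and every adversary, it outputs the target with probability at least $2/3$.

As in [3], the adversary that chooses counterexamples is *on-line*. It knows the target and everything that has happened so far, but it does not know future random choices. In particular, it does not know the random faults at points that have not been queried.

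The learner knows $\mathcal C$ and the fault parameters. Its running time is unrestricted except in Section 6. A learner with $q$ queries asks at most $q$ queries on every sequence of answers. Theorem 1.2 and its two lemmas do not depend on the criterion of success. They also apply when the learner receives random examples, as in the PAC model.

### 2.2 Faulty Membership Oracles

Every oracle below repeats its earlier answer when a point is queried again.

A *channel* $W$ is a pair of distributions $W(\cdot|0),W(\cdot|1)$ on a finite set. On a new point $x$, the oracle $\mathrm{MQ}^W$ returns a fresh sample from $W(\cdot|c(x))$. There are two special cases.

- The incomplete oracle $\mathrm{IMQ}^p$ returns $\perp$ with probability $p$ and $c(x)$ otherwise. Its strength is $1-p$.
- The noisy oracle $\mathrm{NMQ}^\eta$, for $0<\eta<1/2$, flips $c(x)$ with probability $\eta$. With $\gamma=1-2\eta$, its strength is $1-\sqrt{1-\gamma^2}\in[\gamma^2/2,\gamma^2]$.

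Two further oracles are controlled by the on-line adversary. For the bounded-noise oracle $\mathrm{BMQ}^\eta$, the adversary chooses a flip probability in $[0,\eta]$ at each new point. For the malicious oracle $\mathrm{MMQ}^L$, it chooses the answers, at most $L$ of which may be wrong.

On a finite domain, sufficiently heavy faults destroy all information. We therefore require a bound $q(n,k)$ on queries, time, or certificate size to be met only when $q(n,k)<2^n$. Feldman and Shah likewise set the exponential range aside by appealing to brute force. Each reduction below produces a bound at least as large as the bound it invokes, so it respects this convention.

## 3 Equivalence of Incomplete, Noisy and Malicious MQ Models

We first replace random faults by a bounded number of lies.

**Lemma 3.1** *Let $\kappa=\kappa(W)>0$ and $L=\lfloor 3\ln(|\mathcal C|/\delta)/\kappa\rfloor$. A learner that uses $\mathrm{MMQ}^L$ can be run with $\mathrm{MQ}^W$, with no extra queries and with failure probability larger by at most $\delta$. If $W$ is the channel of $\mathrm{NMQ}^\eta$, the same simulation works with $\mathrm{BMQ}^\eta$.*

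**Proof:** Let $x_1,x_2,\dots$ be the learner's distinct membership queries. We ask each $x_t$ of $\mathrm{MQ}^W$, obtain $y_t$, and maintain the weights
$$w_t(c)=\prod_{i\le t}\sqrt{W(y_i|c(x_i))}\qquad(c\in\mathcal C).$$
Before seeing $y_t$, we choose a bit $b_t$ such that the concepts with $c(x_t)=b_t$ carry at least a third of the total weight under $w_{t-1}$. The learner receives $b_t$. Calls to other oracles are passed on unchanged.

Let $c^*$ be the target. Almost surely $w_t(c^*)>0$, so we may define
$$\Phi_t=\sum_{c\in\mathcal C}\frac{w_t(c)}{w_t(c^*)}.$$
Then $\Phi_0=|\mathcal C|$ and $\Phi_t\ge1$.

Condition on everything that happens before $y_t$ is drawn. The term of a concept with $c(x_t)=c^*(x_t)$ does not change. Every other term is multiplied by a factor with expectation
$$\sum_y\sqrt{W(y|0)W(y|1)}=1-\kappa.$$
If $\mu_t$ is the fraction of the weight $w_{t-1}$ on concepts that are wrong at $x_t$, it follows that
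$$\mathbf E[\Phi_t\mid\text{past}]\le(1-\kappa\mu_t)\,\Phi_{t-1}.\tag{1}$$
For $\mathrm{BMQ}^\eta$ with flip probability $\eta_t\le\eta$, the expected factor is
$$(1-\eta_t)\sqrt{\frac{\eta}{1-\eta}}+\eta_t\sqrt{\frac{1-\eta}{\eta}}.$$
This is increasing in $\eta_t$ and equals $1-\kappa$ at $\eta_t=\eta$, so (1) still holds.

Let $M_t$ be the number of wrong bits among $b_1,\dots,b_t$. If $b_t$ is wrong then $\mu_t\ge1/3$. By (1), $\Phi_te^{\kappa M_t/3}$ is therefore a supermartingale. There are at most $|X|$ steps, so the final count $M$ satisfies $\mathbf E[e^{\kappa M/3}]\le|\mathcal C|$. Markov's inequality gives $\Pr[M>L]\le\delta$.

Now consider an adversary that carries out this simulation itself, but answers truthfully once it has told $L$ lies. It is a legal adversary for $\mathrm{MMQ}^L$, and its run coincides with ours unless $M>L$. □

The second simulation hides the lies in a weak channel.

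**Lemma 3.2** *A learner that uses $\mathrm{MQ}^V$ can be run with $\mathrm{MMQ}^L$, with no extra queries and with failure probability larger by at most $\sqrt{2L\kappa(V)}$.*

**Proof:** When the learner queries a new point, we obtain a bit $b$ from $\mathrm{MMQ}^L$ and return a fresh sample from $V(\cdot|b)$. Call this the real experiment.

In the ideal experiment the adversary follows the same strategy, but the sample is drawn using the true label in place of $b$. We may assume that the strategy is defined, and tells at most $L$ lies, on every sequence of samples. In the ideal experiment the learner faces $\mathrm{MQ}^V$ and an on-line adversary, so its guarantee applies.

Fix all randomness other than the samples. The run is then the same function of the sequence $\mathbf y$ of samples in both experiments. Let $P$ and $P'$ be the two laws of $\mathbf y$, and let
$$B=\sum_{\mathbf y}\sqrt{P(\mathbf y)P'(\mathbf y)}.$$

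We claim that, from any point of the run at which $j$ lies remain available, the corresponding sum over continuations is at least $(1-\kappa(V))^j$. We use backward induction. At the end of the run the sum is 1. At a truthful step, the sums for the continuations are combined with nonnegative coefficients of total 1. At a lie, the coefficients $\sqrt{V(y|0)V(y|1)}$ have total $1-\kappa(V)$, and $j-1$ lies remain. This proves the claim.

Thus $B\ge(1-\kappa(V))^L$. The total variation distance between $P$ and $P'$ is at most $\sqrt{1-B^2}\le\sqrt{2L\kappa(V)}$. □

**Proof of Theorem 1.2:** Take $L$ as in Lemma 3.1. The hypothesis gives $2L\kappa(V)\le\delta^2$. Apply Lemma 3.2 and then Lemma 3.1. □ (Theorem 1.2)

**Proof of the equivalence of (a)–(e) in Theorem 1.1:** We first note that confidence can be amplified against $\mathrm{MMQ}^L$. Suppose a learner succeeds with probability $3/5$. Run it $O(\log(1/\delta))$ times with fresh coins and take the most frequent output. Conditioned on the earlier runs, each run faces a legal adversary with at most $L$ lies. By Azuma's inequality, the failure probability is at most $\delta$.

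Assume (e) for some family. Given $k$, let $k'=\lceil(450k)^{1/\alpha}\rceil$, so that $\sqrt{2k\,\kappa(W_{k'})}\le1/15$. By Lemma 3.2, the learner for $W_{k'}$ yields a learner for $\mathrm{MMQ}^k$ that succeeds with probability at least $3/5$. Amplification gives (d).

Assume (d), and amplify so that the failure probability is at most $1/6$. For any family in (e), Lemma 3.1 with $\delta=1/6$ requires tolerance of only $3k^\beta\ln(6|\mathcal C_n|)=\mathrm{poly}(n,k)$ lies. This gives (e) for every family, and the same lemma gives (c).

Finally, (c) implies (b), and both (a) and (b) are instances of (e). The simulations pass hypotheses on unchanged, so the argument also applies when polynomially many exceptions are allowed. □

Using a general $\delta$ in place of $1/6$ gives failure probability $2\delta$ with $\mathrm{poly}(n,k,\log(1/\delta))$ queries. So the equivalence is unaffected if one demands negligible failure probability, as in [10].

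## 4 Characterization by Robust Certificates

We adapt the certificate method of [12,13,17] to lies. First we extract certificates from a randomized learner.

**Lemma 4.1** *Suppose $\mathcal C$ is exactly learnable with $q$ queries, using $\mathrm{MMQ}^L$ and equivalence queries from $\mathcal H$. Then every $f\notin\mathcal H[12qL]$ has an $L$-robust certificate of size at most $72(L+d)q$.*

**Proof:** In a *reference run* of the learner, we answer membership queries according to $f$. We answer an equivalence query $h$ with a uniformly random point of $\Delta(h,f)$, a set of more than $12qL$ points. A point is *touched* if it is queried or returned as a counterexample.

At most one concept is output by a reference run with probability greater than $1/2$. Let $c$ be any other concept, and let $D\subseteq\Delta(c,f)$ have at most $L$ points. We claim that
$$\Pr[\text{a reference run touches }\Delta(c,f)\setminus D]\ge\frac1{12}.\tag{2}$$

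To see this, run the learner on target $c$ against an adversary that lies exactly on $D$. On an equivalence query $h$, the adversary draws a uniform $x\in\Delta(h,f)$. If $c(x)=f(x)$, then $x$ is a valid counterexample and the adversary returns it. Otherwise the adversary gives any valid reply.

This run can be coupled with a reference run until a membership query falls in $\Delta(c,f)\setminus D$ or a drawn point falls in $\Delta(c,f)$. It outputs $c$ with probability at least $2/3$, and the reference run does so with probability at most $1/2$. Hence one of the two events occurs with probability at least $1/6$. Some drawn point lies in $D$ with probability at most $qL/(12qL+1)\le1/12$. This proves (2).

Perform $R=72(L+d)$ independent reference runs, and let $S$ be the set of all touched points. Call a run *good for $c$* if it touches a new point of $\Delta(c,f)$, or if more than $L$ such points were already touched. Applying (2) to the set $D$ of previously touched points of $\Delta(c,f)$ shows that each run is good with conditional probability at least $1/12$.

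The number of good runs thus dominates a binomial variable with mean $6(L+d)$. By the Chernoff bound, it is at most $L$ with probability at most $e^{-3(L+d)/4}<2^{-d}$. A union bound gives an outcome in which $|S\cap\Delta(c,f)|>L$ for all concepts but at most one. Also $|S|\le Rq$. □

**Lemma 4.2** *Suppose every $f\notin\mathcal H'$ has a $5L$-robust certificate of size at most $t$, where $t\ge1$. Then a deterministic learner exactly learns $\mathcal C$ with $(2d+1)t$ queries, using $\mathrm{MMQ}^L$ and equivalence queries from $\mathcal H'$.*

**Proof:** The learner maintains a set of candidates, initially $\mathcal C$. In each round, let $f$ be their pointwise majority.

If $f\in\mathcal H'$, the learner asks the equivalence query $f$. Either $f$ is the target, or the counterexample eliminates at least half of the candidates.

Otherwise, the learner queries every point of a $5L$-robust certificate $S$ for $f$. Let $T\subseteq S$ be the set of points where the answer differs from $f$.

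If $|T|\le4L$, the target differs from $f$ at no more than $5L$ points of $S$. It is the only such concept, and the learner outputs it.

If $|T|>4L$, the learner eliminates every candidate that contradicts more than $L$ answers on $T$. The target survives. Each answer on $T$ is contradicted by at least half of the candidates, while each survivor contradicts fewer than $|T|/4$ of these answers. The eliminated fraction $\phi$ therefore satisfies $\phi+(1-\phi)/4\ge1/2$, so $\phi\ge1/3$.

There are at most $\log_{3/2}|\mathcal C|+1\le2d+1$ rounds, each with at most $t$ queries. □

**Proof of the characterization in Theorem 1.1:** Suppose (d) holds with $q$ queries and hypotheses from $\mathcal H_n[e]$, where $q$ and $e$ are polynomial in $n$ and $k$. By Lemma 4.1, every $f\notin\mathcal H_n[e+12qk]$ has a $k$-robust certificate of size at most $72(k+d)q$. This is (f).

Conversely, let the polynomial $t(n,k)$ bound both quantities in (f). Lemma 4.2 with $\mathcal H'=\mathcal H_n[t(n,5k)]$ gives (d). □ (Theorem 1.1)

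We now compare faulty teachers with a perfect one. For a partial assignment $\rho$, let $\rho(x)$ be $x$ with the assigned coordinates overwritten, and let $f_\rho(x)=f(\rho(x))$. A class is *closed under fixing variables* if $c\in\mathcal C$ implies $c_\rho\in\mathcal C$ for every $\rho$. The next proof is a certificate version of the divide-and-conquer idea of Bisht, Bshouty, and Khoury [5].

**Proof of Theorem 1.3:** Say that a set *refutes* $f$ if no concept agrees with $f$ on all of it. By Lemma 4.1 with no lies, every $f\notin\mathcal H$ has a set of at most $72dq$ points on which at most one concept agrees with it. Since $f\notin\mathcal C$, adding one point gives a refuting set of size at most $t=73dq$.

Let $L=\lfloor3\ln(3|\mathcal C|)/\kappa\rfloor$. Let $\mathcal H'$ consist of the decision trees with at most $1+5Ltn$ leaves, each labeled by a constant or a member of $\mathcal H$. We show that every $f\notin\mathcal H'$ has $5L+1$ disjoint refuting sets of size at most $t$.

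We grow a decision tree, starting from a single leaf. A leaf with partial assignment $\rho$ is *finished* if $f_\rho$ is constant or belongs to $\mathcal H$. In each step, take an unfinished leaf $\rho$ and a set $S$ of at most $t$ points that refutes $f_\rho$. For each $c\in\mathcal C$, the concept $c_\rho$ differs from $f_\rho$ somewhere on $S$. Hence $\rho(S)$, which lies in the subcube of this leaf, refutes $f$.

Extend the tree so that every point of $\rho(S)$ has its own leaf. This adds at most $tn$ leaves. Single-point leaves are finished, so later refuting sets are disjoint from $\rho(S)$.

If all leaves were finished after at most $5L$ steps, then $f$ would lie in $\mathcal H'$. We therefore obtain $5L+1$ disjoint refuting sets. Their union is a $5L$-robust certificate of size at most $(5L+1)t$.

Lemma 4.2 gives a deterministic learner for $\mathrm{MMQ}^L$ with $(2d+1)(5L+1)t=O(d^3q/\kappa)$ queries. Lemma 3.1 with $\delta=1/3$ completes the proof. □ (Theorem 1.3)

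## 5 Necessity of the Change of Rate

Both constructions in this section use membership queries alone. They borrow from [10,18] the device of hiding a description of the concept in its own table of values.

The first construction shows that the factor $\ln|\mathcal C|$ in Theorem 1.2 is nearly optimal. A sparse random pattern of ones survives erasures but is concealed by noise, as in covert communication [9]. We amplify this difference by XOR sharing, as in [10,18].

**Theorem 5.1** *Fix $\eta_0>0$, let $\eta_0\le\eta<1/2$, and put $\gamma=1-2\eta$. There are classes $\mathcal C$ with arbitrarily large $d$ such that:*

- *(i) $\mathcal C$ is exactly learnable with $O(d^3/\gamma^2)$ queries to $\mathrm{IMQ}^p$, for some $p$ with $1-p=O(\gamma^2\log^6d/d)$;*
- *(ii) exactly learning $\mathcal C$ from $\mathrm{NMQ}^\eta$ alone requires $d^{\Omega(\log d)}$ queries.*

*The implied constants depend only on $\eta_0$.*

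**Proof:** For a large integer $s$, set
$$\ell=\lceil\log_2^2s\rceil,\qquad g=\lceil\gamma^{-2}\rceil,\qquad\Lambda=\Big(1+\frac{\gamma^2}{\eta(1-\eta)}\Big)^g,\qquad m=\lceil5\Lambda s^2\rceil.$$
Note that $\Lambda\le e^{4/\eta_0}$.

A *gadget* consists of $m$ groups of $g$ points each. It encodes 0 if all its points are labeled 0. It encodes 1 if the points of exactly $s$ groups are labeled 1 and the others are labeled 0. The domain contains an $\ell\times\ell$ array of gadgets. The XOR of the bits encoded in row $i$ is the $i$-th bit of an *address* $a\in\{0,1\}^\ell$.

The domain also contains one block for each possible address. Block $a$ lists the labels of all $\ell^2m$ groups, each repeated $sg$ times. All other blocks are labeled 0. The class has one concept for each valid labeling of the gadgets, so
$$d=\Big\lceil\ell^2\log_2\Big(1+\binom ms\Big)\Big\rceil=\Theta(s\log^5s).$$

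For (i), take $1-p=\gamma^2\ln(6\ell^2m)/s=O(\gamma^2\log^6d/d)$. The learner queries every gadget point and decodes a gadget as 1 if it sees a 1 there. It computes $a$ and queries all of block $a$.

A given set of $sg$ points is entirely erased with probability at most $1/(6\ell^2m)$. The learner can fail only if one of at most $2\ell^2m$ such sets is erased, which has probability at most $1/3$. It asks $O(\ell^2msg)=O(d^3/\gamma^2)$ queries.

For (ii), let $P_b$ be the law of all noisy answers on a gadget that encodes $b$. For $b=1$, the set $A$ of groups labeled 1 is chosen uniformly. At a single point, the likelihood ratio of label 1 to label 0 has mean 1 and second moment $1+\gamma^2/(\eta(1-\eta))$ under label 0. So, for an independent copy $A'$ of $A$,
$$1+\chi^2(P_1\|P_0)=\mathbf E\,\Lambda^{|A\cap A'|}=\mathbf E_A\sum_{J\subseteq A}(\Lambda-1)^{|J|}\Pr[J\subseteq A']\le\Big(1+\frac{\Lambda s}m\Big)^s\le e^{1/5}.$$
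Hence $\|P_0-P_1\|_1\le\sqrt{e^{1/5}-1}\le1/2$.

Choose $a$ uniformly, and choose the bits of each row uniformly subject to their XOR. The laws of the noisy answers on a row with XOR 0 and on a row with XOR 1 differ by $2^{1-\ell}(P_0-P_1)^{\otimes\ell}$. Their total variation distance is therefore at most $4^{-\ell}$.

Consider a learner with $q$ queries. Let $E$ be the event that it queries block $a$ or outputs a concept with address $a$. Success implies $E$.

Replacing block $a$ by zeros does not change $\Pr[E]$, since the run is the same until that block is queried. Drawing the gadget answers as if the address were $0^\ell$ then changes $\Pr[E]$ by at most $\ell4^{-\ell}$. After both changes the run is independent of $a$. Therefore
$$2/3\le(q+1)2^{-\ell}+\ell4^{-\ell},$$
and $q=\Omega(2^\ell)=d^{\Omega(\log d)}$. □

Next we classify teachers whose rates are fixed. A channel $V$ is a *degradation* of $W$ if applying some randomized map to the output of $W$ gives $V$. The proof below combines Blackwell's separation argument [6] with the wiretap code of Ishai, Korb, Lou, and Sahai [16]. The concept itself takes the place of their obfuscated program.

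**Theorem 5.2** *Fix channels $V$ and $W$. If $V$ is a degradation of $W$, every learner for $\mathrm{MQ}^V$ can be run with $\mathrm{MQ}^W$ with no extra queries. Otherwise, for all large $n$, some class of $2^n$ concepts on $2^{O(n)}$ points is exactly learnable with $O(n^2)$ queries to $\mathrm{MQ}^V$ but requires $2^{\Omega(n)}$ queries to $\mathrm{MQ}^W$.*

**Proof:** For the first statement, apply the randomized map to each new answer.

Now suppose $V$ is not a degradation of $W$. Then $\kappa(V)>0$ and $\kappa(W)<1$. Let $Y$ be the output alphabet of $V$. The degradations of $W$ with outputs in $Y$ form a compact convex set that does not contain $V$. So some function $u:\{0,1\}\times Y\to\mathbb R$ has larger expectation under $V$ than under any of them, when the input bit $b$ is uniform.

Subtract from each $u(b,\cdot)$ its mean under $V(\cdot|b)$, and scale so that $|u|\le1$. For an output $w$ of $W$, let $\varphi(w)=\max_y\mathbf E[u(b,y)\mid w]$. The best degradation achieves $\mathbf E\,\varphi(w)$, so $\mathbf E\,\varphi(w)=-3\epsilon$ for some $\epsilon>0$.

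Say that $y\in Y^n$ *fits* $r\in\{0,1\}^n$ if $\sum_iu(r_i,y_i)\ge-\epsilon n$. On the domain $[n]\cup(Y^n\times[n]\times[n])$, define
$$c_r(i)=r_i,\qquad c_r(y,i,j)=\begin{cases}r_i&\text{if }y\text{ fits }r,\\0&\text{otherwise.}\end{cases}$$

With $\mathrm{MQ}^V$, the learner queries $[n]$ and obtains a string $y$. By Hoeffding's inequality, $y$ fits $r$ except with probability $e^{-\epsilon^2n/2}$. The learner then queries all points $(y,i,j)$ and decodes each $r_i$ by maximum likelihood. Each bit is wrong with probability at most $(1-\kappa(V))^n$.

For the lower bound, choose $r$ uniformly and give the learner the answers $w_1,\dots,w_n$ of $\mathrm{MQ}^W$ on $[n]$. Except with probability $e^{-\epsilon^2n/2}$, we have $\sum_i\varphi(w_i)\le-2\epsilon n$. Conditioned on such answers, the bits $r_i$ are independent, and any fixed $y$ fits $r$ with probability at most $e^{-\epsilon^2n/2}$.

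Compare the actual run with one in which all points $(y,i,j)$ are labeled 0. The two coincide until a point with a fitting $y$ is queried. The second run depends on $r$ only through $w_1,\dots,w_n$. With $q$ queries, it reaches a fitting $y$ with probability at most $(q+1)e^{-\epsilon^2n/2}$. It outputs $c_r$ with probability at most $\theta^n$, where $\theta=\frac12\sum_w\max_bW(w|b)<1$. Success probability $2/3$ therefore requires $q=2^{\Omega(n)}$. □

## 6 Assumptions Needed for a Computational Separation

The only expensive step in Section 3 is prediction. We use two known results to carry it out.

The first is approximate counting [19]. Given a circuit and an NP oracle, the number of inputs that the circuit accepts can be estimated within any constant factor greater than 1, in randomized polynomial time and with exponentially small failure probability.

The second is distributional inversion [15]. Suppose infinitely-often one-way functions do not exist. Then, for every polynomial-time function $F$ on uniform inputs $v$ of length $\mathrm{poly}(n)$ and every polynomial $q$, there is a randomized polynomial-time algorithm $I$ with the following property. For all large $n$, the pairs $(I(F(v)),F(v))$ and $(v,F(v))$ are within total variation distance $1/q(n)$. The use of such inverters for prediction goes back to Impagliazzo and Levin [14].

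We ignore the exponentially small errors incurred in generating biased coins from fair ones.

**Theorem 6.1** *Let the concepts $c_z\in\mathcal C_n$ have descriptions $z$ of length $s=\mathrm{poly}(n)$, with $c_z(x)$ computable in polynomial time. Suppose $\mathcal C$ is exactly learnable from $\mathrm{IMQ}^{1-1/k}$ in time $\mathrm{poly}(n,k)$.*

- *(i) If $\mathrm{NP}\subseteq\mathrm{BPP}$, then $\mathcal C$ is exactly learnable from $\mathrm{NMQ}^{(1-1/k)/2}$ in time $\mathrm{poly}(n,k)$, with the same hypothesis class.*
- *(ii) Suppose the learner uses membership queries alone and infinitely-often one-way functions do not exist. Fix polynomials $k(n)\ge2$ and $r(n)$ and a polynomial-time samplable distribution of descriptions. Then a polynomial-time learner using only $\mathrm{NMQ}^{(1-1/k)/2}$ identifies a target drawn from this distribution with probability at least $1-1/r(n)$, for all large $n$.*

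**Proof:** For (i), follow Section 3 with one weight for each string $z\in\{0,1\}^s$. Repeated or additional functions do not affect the proof of Lemma 3.1, except that $|\mathcal C|$ becomes $2^s$.

Up to a common factor, a string that contradicts $e$ of the noisy answers has weight $(\eta/(1-\eta))^{e/2}$. For each $e$ and each bit $b$, approximately count the strings that contradict exactly $e$ answers and have $c_z(x_t)=b$. This takes randomized polynomial time when $\mathrm{NP}\subseteq\mathrm{BPP}$, and it estimates the weight of each label within a factor $\sqrt2$. The label with the larger estimate carries at least a third of the weight, as Lemma 3.1 requires. All other steps are efficient.

For (ii), let $\tau=1/(30r(sk^2+1))$, and let $\mathcal A$ be the given learner for $\mathrm{IMQ}^{1-\tau}$. It asks at most $q=\mathrm{poly}(n)$ queries.

Consider an *ideal experiment*. Draw $z$ and a table of noisy labels for $c_z$. Run $\mathcal A$ with a genuine incomplete oracle, whose erasures are independent of that table. Let $x_1,\dots,x_q$ be its distinct queries, padded with new dummy points of label 0 if necessary, and let $y_t$ be the noisy label of $x_t$. Put
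$$v_t=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t),\qquad\pi_t=\Pr[c_z(x_t)=1\mid v_t].$$
The two possible means of $y_t$ differ by $1/k$. With information measured in nats, Pinsker's inequality gives
$$I(z;y_t\mid v_t)\ge\frac2{k^2}\,\mathbf E\big[\pi_t(1-\pi_t)^2+(1-\pi_t)\pi_t^2\big]=\frac1{k^2}\,\mathbf E[2\pi_t(1-\pi_t)].$$
By the chain rule, the left sides sum to at most $H(z)\le s$. Hence $\sum_t\mathbf E[2\pi_t(1-\pi_t)]\le sk^2$.

The ideal experiment can be run in polynomial time by drawing table entries only when they are needed. Apply distributional inversion, with error $1/q$, to the function that maps its coins and a uniform $t\in[q]$ to $(1^n,t,v_t)$. Given $v_t$, invert this function, read off the description $z'$ from the preimage, and predict $b_t=c_{z'}(x_t)$.

An exact inverter would err with conditional probability $2\pi_t(1-\pi_t)$. The expected number of wrong predictions in the ideal experiment is therefore at most $sk^2+1$.

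The actual learner runs $\mathcal A$ and obtains each $y_t$ from the noisy oracle. It answers $x_t$ with $b_t$ with probability $\tau$, and with $\perp$ otherwise. Under the natural coupling, this run agrees with the ideal experiment until a wrong prediction is not erased. In the ideal experiment, the $t$-th erasure is independent of $(z,v_t,b_t)$. The runs therefore diverge with probability at most $\tau(sk^2+1)=1/(30r)$.

By Markov's inequality, except with probability $1/(2r)$ over $z$ and the noisy table, the conditional probability of divergence is at most $1/15$. The ideal run succeeds with probability at least $2/3$ for every $z$ and every table. So, outside the exceptional event, the actual run succeeds with probability at least $3/5$. The most frequent output of $O(\log 2r)$ runs with independent coins then fails with probability at most $1/(2r)$. □

The hardness proof in [10] runs the learner only on uniformly random descriptions, and the positive result there uses membership queries alone. Part (ii) shows that any assumption yielding a separation of this form must imply infinitely-often one-way functions.

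## 7 Concluding Remarks

For classes with short descriptions and learners that tolerate every fault rate, erasures, noise, and lies call for the same redundancy. In this setting the gap found by Feldman and Shah is purely computational.

One standard model is missing from Theorem 1.1, namely the teacher who maliciously *omits* up to $k$ answers [2]. It cannot be added. For $a\in\{0,1\}^n$, let $c_a$ be 1 on the prefixes of $a$ and on the strings of length $2n$ that extend $a$. With $k<2^n$ omissions, a learner finds $a$ in $O(n+k)$ queries. It expands every prefix that is not answered 0, and it tests extensions of each surviving candidate until it gets an answer. In contrast, $n+1$ lies conceal all the prefixes and force $\Omega(2^n)$ queries.

We leave two questions open. The first is whether the equivalence holds for every hypothesis class when the adversary knows all the random faults in advance. The second is to find a combinatorial characterization for proper equivalence queries without exceptions, where we have proved the equivalence of the oracles but not condition (f).
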